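# Minimax-Optimal Estimation of the Wasserstein Distance between Centered Gaussian Distributions for All Dimensions and Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate sums $\sum_i f(\lambda_i(C_1C_2))$, for $p\times p$ covariance matrices $C_1,C_2$ and operator monotone $f$, from $n_1$ and $n_2$ samples. Our error bound is non-asymptotic, allows singular covariances, and allows $p$ to exceed $n=\min(n_1,n_2)$. A matching lower bound gives, up to absolute constants and for every $p,n_1,n_2$, the minimax error for the squared Wasserstein distance between centered Gaussians with $\|C_a\|\le1$:
$$\sqrt{\frac pn}+\frac{m^{3/2}}{\sqrt p}\cdot\frac{1+\log(1+m/n)}{1+\log(1+m)},\qquad m=(p-n)_+ .$$
The parametric rate therefore holds exactly as long as $p\le n+O(n^{1/3}\log^{2/3}n)$.

## I. Introduction

The Wasserstein distance between two centered Gaussian laws depends on their covariances through two traces and the sum $\sum_i\sqrt{\lambda_i(C_1C_2)}$. In large dimension, the sample version of this sum is strongly biased.

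Building on [2], [3], Tiomoko and Couillet [1, Theorem 1] constructed a strongly consistent estimator of $\frac1p\sum_if(\lambda_i(C_1C_2))$ for analytic $f$. Their theorem gives no rate. It requires $p/n_a\to c_a<1$ and bounds on both $\|C_a\|$ and $\|C_a^{-1}\|$. They close by asking what happens when $c_a>1$ and when the covariances are ill-conditioned.

Several later works bear on these questions. Polynomial approximation was proposed for undersampled covariance distances in [4]. Pereira, Mestre and Gregoratti [5] prove central limit theorems for another family of distances, and need analyticity at the origin when $p>n$. For a single covariance, Deitmar [6] obtains the normalized rate $n^{-1+\epsilon}$ for functions holomorphic on a large enough domain, Koltchinskii [7] treats smooth functions, and Kong and Valiant [8] recover the spectrum from its moments. The square root on a spectrum reaching zero is neither analytic nor smooth.

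Closest to our problem, Chen, Li, Tian and Zhu [9] study sample-optimal estimation of the Gaussian Wasserstein (Fréchet) distance. In view of their work, we claim no novelty for the rate $\sqrt{p/n}$ for this distance when $n$ is a large multiple of $p$. In the related sketching model, Yang [10] determines the cost of estimating a nuclear norm up to polylogarithmic factors.

Our contribution is a finite-sample strengthening of [1, Theorem 1] which answers both questions and is sharp across the transition at $p=n$. For $p\le n$, the bound holds for all covariance matrices. For $p>n$, one extra term appears, and we show that no estimator avoids it. Four moments suffice when $p/n$ stays away from one, and Gaussian data are covered at every ratio.

The proofs borrow several ideas. The two-stage conditioning is from [1], fixed-point inversion appears in [6], and fitting a spectrum to a resolvent goes back to [11]. Lemma 1 adapts the barrier method [12], [13], with a variational potential in the spirit of [14]. Lemma 2 is a deterministic equivalent of the kind proved in [15], [16]; what we need is its uniformity in the covariance and the regularization. Lemma 3 is a stable extrapolation argument, as in [17]. The lower bound uses moment-matching priors [18], [19].

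Section II sets up the problem, Section III states and proves the upper and lower bounds, and Section IV applies them to the setting of [1].

## II. Model and Main Objective

For $a\in\{1,2\}$ we observe $X_a=C_a^{1/2}Z_a\in\mathbb R^{p\times n_a}$, where $C_a\succeq0$. All entries of $Z_1,Z_2$ are independent, with mean zero, variance one and fourth moment at most $\kappa$, where $\kappa\ge3$. Put $\hat C_a=X_aX_a^{\sf T}/n_a$ and
$$n=\min(n_1,n_2),\quad m=(p-n)_+,\quad L=\frac{1+\log(1+m)}{1+\log(1+m/n)}\ge1,\quad \varepsilon=\frac m{pL^2}.$$

**Assumption 1.** Either the entries are Gaussian, or $|p-n|\ge\eta n$ for a fixed $\eta\in(0,\frac12]$.

Unless stated otherwise, constants in $\lesssim$ depend only on $\kappa$ and $\eta$. They are absolute in the Gaussian case.

Let $\tau_1\ge\dots\ge\tau_p\ge0$ be the eigenvalues of $C_1C_2$. Our target is
$$F(f)=\sum_{i=1}^pf(\tau_i),\qquad f(t)=\int_{(0,\infty)}\frac t{t+s}\,\rho(ds),\tag{1}$$
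where $\rho$ is a positive measure with $\int(1+s)^{-1}\rho(ds)<\infty$. By Löwner's theorem these are, up to an affine term, all continuous operator monotone functions on $[0,\infty)$. They satisfy $f(ut)\ge uf(t)$ for $0\le u\le1$. The power $t^\alpha$, $0<\alpha<1$, has $\rho(ds)=\pi^{-1}\sin(\pi\alpha)s^{\alpha-1}ds$. The squared Wasserstein distance is
$$D_W=\operatorname{tr}C_1+\operatorname{tr}C_2-2F(\sqrt\cdot).$$

For a list $\sigma$ of nonnegative numbers, or a matrix with these eigenvalues, define
$$N_\sigma(s)=\sum_i\frac{\sigma_i}{\sigma_i+s},\qquad V_\sigma(s)=\sum_i\Big(\frac{\sigma_i}{\sigma_i+s}\Big)^2 .$$
Write $N=N_\tau$, $V=V_\tau$ and $\hat N=N_{\hat C_1\hat C_2}$. Since $F(f)=\int N\,d\rho$, it is enough to estimate $N$ on $(0,\infty)$.

## III. Main Results

Set
$$h=\min(m,n/2),\qquad k_0=n-h,\qquad w(k)=(1-k/n_1)(1-k/n_2).$$
We estimate $N(s)\wedge k_0$ by
$$\tilde N(s)=\inf\{k\in[0,k_0):\ \hat N(s\,w(k))\le k\},\qquad\inf\emptyset=k_0 .$$
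When $p>n$, the part of $N$ above $k_0$ is extrapolated. Suppose then that a bound $b\ge\tau_1$ is known. Put
$$\phi_\sigma=\sqrt{n-N_\sigma\wedge k_0},\qquad\tilde\phi=\sqrt{n-\tilde N},$$
and let $\check\tau$ be a measurable minimizer over $\sigma\in[0,b]^p$ of the lower semicontinuous criterion $\|\phi_\sigma-\tilde\phi\|_\infty$. The estimator is
$$\hat F(f)=\int\big[\tilde N(s)+(N_{\check\tau}(s)-k_0)_+\big]\rho(ds),$$
with the second term omitted when $p\le n$.

**Theorem 1.** *Under Assumption 1, for all $p,n_1,n_2$ and every $f$ of the form (1),*
$$\mathbb E|\hat F(f)-F(f)|\lesssim\frac1{\sqrt n}\sum_{i=1}^p\frac{f(\tau_i)}{\sqrt i}+m\,f(b\varepsilon).$$
*If $p\le n$, the last term is absent and $C_1,C_2\succeq0$ are arbitrary.*

The first term is at most $2f(\tau_1)\sqrt{p/n}$. Under the hypotheses of [1], the normalized functional $F(f)/p$ is thus estimated with error $O(1/p)$, and the bound on $\|C_a^{-1}\|$ is not needed.

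**Proof.** In Steps 1 and 2, $n$ is a generic sample size, $Z=[z_1,\dots,z_n]$ has entries as in Section II, and $W=ZZ^{\sf T}/n$. We use the elementary bound $\operatorname{Var}(z_j^{\sf T}Bz_j)\le\kappa\|B\|_F^2$ for deterministic $B$.

*Step 1: a lower barrier.*

**Lemma 1.** *Let $\gamma=\eta^2/32$, and let $\Lambda\succ0$ satisfy $\frac\eta2\operatorname{tr}(\Lambda+\frac\eta2)^{-1}\le(1-\eta)n$. Then $\Lambda+\frac1n\sum_{j<n}z_jz_j^{\sf T}\succeq\gamma I$, except with probability $\lesssim e^{-cn}$, where $c=c(\kappa,\eta)>0$.*

*Proof.* We may assume $n$ large. Put $\theta=2/\eta-3/2$. For $H\succ0$, let $T_H(t)=\frac1n\operatorname{tr}(H+t)^{-1}$ and
$$\Psi(H)=\min\Big\{t+\frac\gamma{\theta-T_H(t)}:\ t>-\lambda_{\min}(H),\ T_H(t)<\theta\Big\}.$$
Then $\Psi(H)>-\lambda_{\min}(H)$, and taking $t=\eta/2$ gives $\Psi(\Lambda)\le\eta/2+2\gamma$.

The minimizer $t$ is interior. With $B=(H+t)^{-1}/n$ and $T=\operatorname{tr}B$, stationarity reads $\operatorname{tr}B^2=(\theta-T)^2/(\gamma n)$. Let $z$ be a new column, $q=z^{\sf T}Bz$ and $\zeta=z^{\sf T}B^2z/\operatorname{tr}B^2$. Adding $zz^{\sf T}/n$ to $H$ lowers $T_H(t)$ by $z^{\sf T}B^2z/(1+q)$. Keeping the same $t$, we get
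$$\Psi(H)-\Psi(H+zz^{\sf T}/n)\ge\frac Yn,\qquad Y=\frac\zeta{1+q+\zeta\theta/(\gamma n)}.$$
We have $\mathbb E\zeta=1$, $\mathbb EY^2\le\mathbb E\zeta^2\le1+\kappa$ and $\mathbb E\zeta q\le\theta+\kappa\theta/\sqrt{\gamma n}$. By Cauchy–Schwarz,
$$\mathbb EY\ge\frac1{\mathbb E[\zeta(1+q+\zeta\theta/(\gamma n))]}\ge\frac1{1+\theta}-O(n^{-1/2})\ge\frac\eta2+4\gamma-O(n^{-1/2}).$$
Now add the $n-1$ columns one at a time. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$, used conditionally at each step, gives a Chernoff bound: $\sum_jY_j\ge n(\eta/2+3\gamma)$ except with probability $e^{-cn}$. On that event the final potential is at most $-\gamma$. ∎

*Step 2: one sample.*

**Lemma 2.** *Let $A$ be a deterministic $p\times p$ matrix, $\Sigma=A^{\sf T}A$, $S=AWA^{\sf T}$ and $x>0$. Let $k\in[0,n)$ be the zero of $\Phi(t)=t-N_\Sigma(x/(1-t/n))$, and let $\delta=N_S(x)-k$.*

*(a) If $k\le(1-\eta)n$, then $\mathbb E\delta^2\lesssim V_\Sigma(x)/n$.*

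*(b) For Gaussian entries, $\mathbb E\delta^2\le8$ without any restriction.*

*(c) $\mathbb EV_S(x)\lesssim V_\Sigma(x)+N_\Sigma(x)^2/n$.*

*Proof.* Note that $\Phi'\ge1$. By continuity, halving $\eta$ if needed, we may take $A$ invertible. Put
$$\Lambda=x\Sigma^{-1},\quad Q=(W+\Lambda)^{-1},\quad D_t=\Lambda(t+\Lambda)^{-1},\quad u=1-N_S(x)/n>0 .$$
Then $N_S(x)=\operatorname{tr}WQ=p-\operatorname{tr}\Lambda Q$. Expanding $\operatorname{tr}D_t=\operatorname{tr}D_t(W+\Lambda)Q$ gives, for every $t>0$,
$$N_S(x)-N_\Sigma(x/t)=\operatorname{tr}D_t(W-t)Q.\tag{2}$$

(a) Let $u_*=1-k/n\ge\eta$, so that $u_*\operatorname{tr}(u_*+\Lambda)^{-1}=k$. Let $V_0=V_\Sigma(x)=\operatorname{tr}(I+\Lambda)^{-2}$, which is at most $n/\eta$. Denote by $Q_j$ the matrix $Q$ with $z_j$ removed, and put $B_j=Q_j/n$ and $g_j=(1+z_j^{\sf T}B_jz_j)^{-1}$. The Sherman–Morrison formula gives
$$Q/n=B_j-g_jB_jz_jz_j^{\sf T}B_j,\qquad\textstyle\sum_jg_j=nu.$$

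On the event $\mathcal G_j=\{Q_j^{-1}\succeq\gamma I\}$ we have $Q_j^{-1}\succeq\frac\gamma2(I+\Lambda)$. This event is certain if $\Lambda\succeq I$. Otherwise $V_0\ge\frac14$, and Lemma 1 applies because $t\operatorname{tr}(t+\Lambda)^{-1}$ increases in $t$. Hence
$$1_{\mathcal G_j}\operatorname{tr}B_j^2\lesssim V_0/n^2,\qquad\mathbb P(\mathcal G_j^c)\lesssim V_0/n^2.\tag{3}$$

Inserting $z_j$ raises $N_S(x)$ by $q'/(1+q)\in[0,1]$, where $q=z_j^{\sf T}B_jz_j$, $q'=z_j^{\sf T}B_j'z_j$ and $0\preceq B_j'=Q_j\Lambda Q_j/n\preceq B_j$. This ratio is Lipschitz on $\{0\le q'\le q\}$. Its variance in $z_j$ is therefore $\lesssim\min(1,\operatorname{tr}B_j^2)$. The Efron–Stein inequality and (3) give $\operatorname{Var}\delta\lesssim V_0/n$.

For the mean, put $D=D_{u_*}$ and $\beta=\operatorname{tr}(DQ)/n$. Since $Q\preceq Q_j\preceq\Lambda^{-1}$, we have $0\le\beta\le\operatorname{tr}DB_j\le1/\eta$. Identity (2) at $t=u_*$ becomes
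$$(1+\beta)\delta=\sum_j\Xi_j,\qquad\Xi_j=g_j(z_j^{\sf T}B_jDz_j-\beta).$$
Equivalently,
$$\Xi_j=g_j(z_j^{\sf T}B_jDz_j-\operatorname{tr}B_jD)+g_j^2z_j^{\sf T}B_jDB_jz_j.$$
Let $\mathbb E_j$ integrate over $z_j$. As $g_j$ is 1-Lipschitz in $q$, the second form gives $|\mathbb E_j\Xi_j|\le(\kappa+1)\operatorname{tr}B_j^2$. The first form gives $|\Xi_j|\le(z_j^{\sf T}DB_jDz_j)^{1/2}+1/\eta$, so that $\mathbb E_j|\Xi_j|\le2/\eta$ always. By (3), $|\mathbb E(1+\beta)\delta|\lesssim V_0/n$. Thus
$$|\mathbb E\delta|\lesssim V_0/n+|\operatorname{Cov}(\beta,\delta)|\lesssim\sqrt{V_0/n}.$$

(b) We use (2) at the random point $t=u$. Let $G=\Lambda^{1/2}Q\Lambda^{1/2}$, so that $0\preceq G\preceq I$. The matrix $I-G$ has rank at most $n$ and trace $N_S(x)$. The eigenvalues of $G$ other than 1 therefore sum to at most $nu$.

Let $E_1=QWQ$ and $E_2=QWQ\Lambda Q$. Then $\Lambda^{1/2}E_i\Lambda^{1/2}=G^i(I-G)$, so $E_1,E_2\succeq0$ and
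$$\operatorname{tr}\Lambda E_1\le nu,\qquad\operatorname{tr}\Lambda E_2\le\min\{nu,(nu)^2\}.$$
Consider the vector field $U(Z)=D_uQZ/n$. Differentiation in $Z$ gives $\nabla\delta=\frac2nQ\Lambda QZ$ and
$$\operatorname{div}U=u\operatorname{tr}D_uQ-b_1+b_2,\qquad\langle U,\nabla\delta\rangle=\tfrac2n\operatorname{tr}D_uE_2,$$
where $b_1=\frac1n\operatorname{tr}D_uE_1$ and $b_2=\frac2{n^2}\operatorname{tr}\Lambda(u+\Lambda)^{-2}E_2$. The term $b_2$ comes from differentiating $D_u$.

Since $D_u\preceq\Lambda/u$ and $\Lambda(u+\Lambda)^{-2}\preceq\Lambda/u^2$, we have $b_1\in[0,1]$, $b_2\in[0,2]$ and $\langle U,\nabla\delta\rangle\le2$. By (2),
$$\langle Z,U\rangle-\operatorname{div}U=\Phi(N_S(x))+b_1-b_2.$$
All these functions are smooth with polynomial growth. Gaussian integration by parts yields
$$\mathbb E\delta^2\le\mathbb E[\delta\,\Phi(N_S(x))]=\mathbb E\langle U,\nabla\delta\rangle+\mathbb E[(b_2-b_1)\delta]\le2+2(\mathbb E\delta^2)^{1/2}.$$
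Hence $\mathbb E\delta^2\le(1+\sqrt3)^2<8$.

(c) Let $M$ be the part of $\Sigma$ with eigenvalues at most $x$. The remainder has rank at most $4V_\Sigma(x)$. By interlacing,
$$V_S(x)\le4V_\Sigma(x)+x^{-2}\operatorname{tr}(Z^{\sf T}MZ/n)^2.$$
The last trace has mean at most $\kappa\operatorname{tr}M^2+(\operatorname{tr}M)^2/n$. Finally, $\operatorname{tr}M^2\le4x^2V_\Sigma(x)$ and $\operatorname{tr}M\le2xN_\Sigma(x)$. ∎

*Step 3: two samples.* Return to $n=\min(n_1,n_2)$, and let $r$ be the number of nonzero $\tau_i$. Then $\hat N\le\operatorname{rank}(X_1^{\sf T}X_2)\le\min(r,n)$. If $r=0$, then $\tilde N=N=0$ and (6), (7) below are trivial, so suppose $r\ge1$.

Let $s(k)$, $0<k<r$, be the inverse function of $N$. For such $k$ with $k\le k_0$ we have $k<n$, and we define
$$\delta(k)=\hat N(s(k)w(k))-k,\qquad v(k)=V(s(k))/n+k^2/n^2 .$$
The function $v$ is increasing and at most 2. We claim that
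$$\mathbb E\delta(k)^2\lesssim v(k).\tag{4}$$

Put $y=s(k)(1-k/n_1)$, $x=s(k)w(k)$ and $S_1=C_2^{1/2}\hat C_1C_2^{1/2}$. Lemma 2 with $A=C_2^{1/2}C_1^{1/2}$ compares $N_{S_1}(y)$ with $k$. Conditionally on $X_1$, Lemma 2 with $A=\hat C_1^{1/2}C_2^{1/2}$ compares $\hat N(x)$ with the solution $k'$ of $k'=N_{S_1}(x/(1-k'/n_2))$. Since $\Phi'\ge1$,
$$|k'-k|\le|N_{S_1}(y)-k|.$$

For Gaussian entries and $k>n/2$, two applications of (b) prove (4). In all other cases $k\le(1-\eta)n$, by Assumption 1 or, for Gaussian entries, with $\eta=\frac12$. Then $x,y\ge\eta^2s(k)$, and (a) gives $\mathbb E(k'-k)^2\lesssim v(k)$. On the event $\{k'\le(1-\eta/2)n\}$, parts (a) and (c) bound the contribution of $(\hat N(x)-k')^2$ by a constant times $\mathbb EV_{S_1}(x)/n_2\lesssim v(k)$. On the complement, $|\delta(k)|\le n\le2|k'-k|/\eta$. This proves (4).

*Step 4: inversion.* At $s=s(k)$ with $k\le k_0$, we have $-sN'(s)\le\min(k,p-k)\le2(n-k)$. The last inequality is where the choice of $h$ enters. Hence
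$$-(\log s)'(k)\ge\frac1{2(n-k)},\qquad-(\log w)'(k)\le\frac2{n-k}.\tag{5}$$
Fix $s>0$ and let $k_*=N(s)\wedge k_0$, so that $s\le s(k_*)$. We show that
$$\mathbb P(|\tilde N(s)-k_*|>t)\lesssim v(k_*)/t^2\qquad(t>0).\tag{6}$$

Suppose first that $k=\tilde N(s)=k_*-d$ with $d>t$. Then $\hat N(sw(k))\le k$. For $j\in[k+d/10,k+d/5]$, (5) gives
$$\log\frac{w(k)}{w(j)}\le\frac{2d/5}{n-j}\le\log\frac{s(j)}{s(k_*)}.$$
So $s(j)w(j)\ge sw(k)$, and $\delta(j)\le k-j\le-(k_*-j)/10$. It follows that
$$\int_0^{k_*-4t/5}\frac{\delta(j)^2}{(k_*-j)^2}\,dj\ge\frac t{1000}.$$
By (4), the integral has mean $\lesssim v(k_*)/t$. Markov's inequality bounds the lower tail.

Suppose next that $\tilde N(s)>k_*+t$. Then $s=s(k_*)$, $k_*+t<\min(k_0,r)$, and $\hat N(sw(k))>k$ for all $k\le k_*+t$. There are two cases.

- If $k_*\ge n/16$, take $k=k_*+t/2$ and $j=k_*+4t/9$. By (5), $\log\frac{w(j)}{w(k)}\le\frac{2t}{9(n-k_*)}\le\log\frac s{s(j)}$. Hence $\delta(j)>t/18$. Moreover $v(j)\le2\lesssim v(k_*)$.
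- If $k_*<n/16$, take $k=k_*+t/8\le3n/16$. Since $x\hat N(x)$ is nondecreasing, $\hat N(sw(k_*))\ge k\frac{w(k)}{w(k_*)}\ge k\big(1-\frac{2(k-k_*)}{n-k_*}\big)$. Hence $\delta(k_*)\ge3t/40$.

In both cases (4) and Chebyshev's inequality complete the proof of (6).

We also need a uniform bound on $\Delta=\|\phi_\tau-\tilde\phi\|_\infty$. Both functions are nondecreasing, and $\phi_\tau$ is continuous. Take a grid with one point for each integer value of $\phi_\tau$, together with the limits $s\to0$ and $s\to\infty$, to which (6) extends by Fatou's lemma. Then $\Delta$ exceeds the largest error on the grid by at most 1. An error above $t$ at a point where $\phi_\tau=i$ forces $|\tilde N-N\wedge k_0|>t\max(i,t)$. For $t\ge1$, a union bound gives $\mathbb P(\Delta>1+t)\lesssim t^{-2}\sum_{i\ge0}\max(i,t)^{-2}$. Thus
$$\mathbb P(\Delta>t)\lesssim t^{-3}\quad(t>0),\qquad\|\phi_{\check\tau}-\phi_\tau\|_\infty\le2\Delta.\tag{7}$$

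*Step 5: extrapolation.* Let $m\ge1$, so that $h\ge\frac12$. By scaling, take $b=1$.

**Lemma 3.** *For $\tau,\sigma\in[0,1]^p$, let $e(s)=|(N_\tau(s)-k_0)_+-(N_\sigma(s)-k_0)_+|$. Then*

*(i) $e(s)\le10L^2m/(1+s/\varepsilon)$;*

*(ii) $e(s)\lesssim m/(1+s/\varepsilon)$ if $\|\phi_\tau-\phi_\sigma\|_\infty\le h^{1/4}$.*

*Proof.* Both $N_\tau$ and $N_\sigma$ are at most $p/(1+s)$, while $p-k_0\le2m$ and $k_0\ge n/2$. So $e(s)\le2m/(1+s)$, and $e(s)=0$ for $s\ge4m/n$. This gives $e(s)\le10m/(1+sp/m)$, and (i) follows.

For (ii), we may assume that $\max(N_\tau,N_\sigma)(s_0)=k_0$ for some $s_0\in(0,4m/n]$, since otherwise $e=0$. Only $s<s_0$ matters. At $s_0$, both $\phi_\tau^2$ and $\phi_\sigma^2$ are at most $(\sqrt h+h^{1/4})^2\le5h$. Hence $p-N_\tau$ and $p-N_\sigma$ are at most $6m$ at $s_0$, and at most $12m$ on $[s_0,2s_0]$. Therefore
$$|N_\tau-N_\sigma|\le2\sqrt{12m}\,h^{1/4}\le7m^{3/4}\quad\text{on }[s_0,2s_0].\tag{8}$$

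The map $\xi(t)=1-2t(1+s_0)/(t+s_0)$ sends $[0,1]$ onto $[-1,1]$. For $s\ne s_0$, define $y\in(-1,1)$ by $\frac12(y+y^{-1})=\xi(-s)$. With $T_j$ the Chebyshev polynomials,
$$\frac s{t+s}=\frac{s_0}{t+s_0}\cdot\frac{\xi(-s)-1}{\xi(-s)-\xi(t)}=\frac{s_0}{t+s_0}\cdot\frac{1-y}{1+y}\Big(1+2\sum_{j\ge1}y^jT_j(\xi(t))\Big).$$
Summing over the two lists gives
$$N_\sigma(s)-N_\tau(s)=\frac{1-y}{1+y}\sum_{j\ge0}c_jy^j,\qquad|c_j|\le24m.$$

Let $R=6^4(1+s_0)$ and $K=\lfloor\log m/(4\log R)\rfloor$. Then $K+1\gtrsim L$. If $K<4$, (i) suffices, so suppose $K\ge4$.

As $s$ ranges over $(s_0,2s_0]$, $y$ covers $[-1/R,0)$. By (8), on that interval
$$\Big|\sum_{j\le K}c_jy^j\Big|\le7m^{3/4}+48mR^{-K-1}\le8mR^{-K}.$$
By Bernstein's inequality, a polynomial of degree $K$ bounded by 1 on $[-1,1]$ is bounded by $(3+\sqrt8)^K\le6^K$ on $\{|z-1|+|z+1|\le6\}$. Take $z=2Ry+1$ and apply Cauchy's estimate on $|y|=1/R$. This gives $|c_j|\le8mR^{j-3K/4}$ for $j\le K$.

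Now let $s<s_0$ and $\bar s=s(1+s_0)/s_0$. Then $\xi(-s)\ge1+2\bar s$, so $0<y\le(1+\sqrt{\bar s})^{-2}$. Also $R\ge(1+\sqrt{\bar s})^2$. Splitting the series at $K/2$,
$$e(s)\le16mR^{-K/4}+24my^{K/2}\le\frac{40m}{(1+\sqrt{\bar s})^{K/2}}\le\frac{40m}{1+K^2\bar s/16}.$$
Since $\bar s\ge sp/(4m)$ and $K\gtrsim L$, this proves (ii). ∎

*Step 6: conclusion.* A nonincreasing nonnegative sequence satisfies $a_i\le\|a\|_2/\sqrt i$, and hence $\|a\|_2\le\sum_ia_i/\sqrt i$. Integrating (6) over $t$, we get
$$\mathbb E|\tilde N(s)-N(s)\wedge k_0|\lesssim\sqrt{\frac{V(s)}n}+\frac{N(s)}n\le\sum_i\frac{\tau_i}{\tau_i+s}\Big(\frac1{\sqrt{ni}}+\frac1n\Big).$$
Integration against $\rho$ gives at most $2n^{-1/2}\sum_if(\tau_i)/\sqrt i+(m/n)f(\tau_1)$. This proves the theorem when $m=0$.

Let $m\ge1$. Since $L\le1+\log(1+m)$ and $L\le1+\log n$, we have $L^2\lesssim h^{3/4}$. In particular $\varepsilon\ge h/(2nL^2)\gtrsim1/n$, so $f(\tau_1)/n\lesssim f(b\varepsilon)$. By (7), the hypothesis of Lemma 3(ii) with $\sigma=\check\tau$ fails with probability $\lesssim h^{-3/4}\lesssim L^{-2}$. On that event we use (i). Undoing the scaling, $\mathbb Ee(s)\lesssim m\,b\varepsilon/(b\varepsilon+s)$. The integral of this bound against $\rho$ is $mf(b\varepsilon)$. ∎

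The next theorem shows that both terms of Theorem 1 are needed.

**Theorem 2.** *Let the entries be Gaussian. Let $f\ne0$ be of the form (1), and suppose that, for some $A,\alpha>0$,*
$$f(t)\le A\min\{t^\alpha,\rho((0,t])\}\qquad(0<t\le1).$$
*Then, for all $p,n_1,n_2$, with constants depending only on $f$,*
$$\inf_{\hat F}\ \sup_{0\preceq C_1,C_2\preceq I}\mathbb E|\hat F-F(f)|\asymp\sqrt{p/n}+m\,f(\varepsilon).$$

The infimum is over all estimators. Every power $t^\alpha$, $0<\alpha<1$, satisfies the hypothesis.

**Proof.** The upper bound is Theorem 1. For the lower bound, assume by symmetry that $n_1=n$, and take $C_2=I$.

*The first term.* Compare $C_1=I/4$ with $C_1=(1+(np)^{-1/2})I/4$. The Kullback–Leibler divergence between the samples is at most $1/4$, and the values of $F(f)$ differ by $\gtrsim\sqrt{p/n}$. Le Cam's two-point bound gives the first term.

Put $\chi=\alpha/(1+\alpha)$. If $m<p^\chi$, or if $m$ is bounded, then $mf(\varepsilon)\lesssim\sqrt{p/n}$. So suppose that $m\ge p^\chi$ and that $m$ is large. Set
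$$K=\lceil16L/\chi\rceil\lesssim\log m,\quad a=\frac m{16ep},\quad d=\lfloor m/2\rfloor,\quad q=p-d.$$

*Two priors.* Let $P(s)=(1+4K^2s)T_K(1+2s)$. Its roots are the points $-t_j$, where $t_0=1/(4K^2)$ and $t_j=\sin^2\frac{(2j-1)\pi}{4K}$ for $1\le j\le K$. Partial fractions give
$$\frac1{sP(s)}=\int\frac{\omega(dt)}{s+t},\qquad\omega=\delta_0+\sum_{j=0}^K\omega_j\delta_{t_j}.$$
Here $|\omega_0|=1/T_K(1-2t_0)\le2$. For $j\ge1$ we have $K^2t_j\ge\max\{\frac12,(j-\frac12)^2\}$, so
$$|\omega_j|=\frac{\sqrt{1-t_j}}{K\sqrt{t_j}\,(4K^2t_j-1)}\lesssim j^{-3}.$$
Thus $\omega$ has bounded total variation. Its moments of orders $0,\dots,K$ vanish, because $1/(sP(s))=O(s^{-K-2})$ at infinity.

Normalize the positive and negative parts of $\omega$ and dilate them by $a$. This gives probability measures $\mu_0,\mu_1$ on $[0,a]$ with the same first $K$ moments. Since $P\le5\cosh2$ on $[0,K^{-2}]$,
$$g:=\int f\,d(\mu_1-\mu_0)\asymp\int\frac{\rho(ds)}{P(s/a)}\gtrsim\rho((0,a/K^2])\gtrsim f(a/K^2).\tag{9}$$
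Under prior $\nu\in\{0,1\}$, let
$$C_1=O\operatorname{diag}(I_q,\theta_1,\dots,\theta_d)O^{\sf T},$$
with $O$ Haar distributed and the $\theta_i$ drawn independently from $\mu_\nu$.

*The two mixtures are close.* By rotation invariance, the law of $X_1$ given $X_1^{\sf T}X_1$ does not depend on $\nu$. The Gram matrix has the law of $\mathcal W+\sum_i\theta_iz_iz_i^{\sf T}$. Here $\mathcal W$ is an $n\times n$ standard Wishart matrix with $q$ degrees of freedom, and the $z_i$ are independent standard Gaussian vectors in $\mathbb R^n$.

Change the law of one $\theta_i$ at a time. Adding independent terms cannot increase total variation. The distance between the two mixtures is therefore at most $d\vartheta$, where $\vartheta$ is the distance between the laws of $\mathcal W+\theta zz^{\sf T}$ for $\theta\sim\mu_0$ and $\theta\sim\mu_1$.

This last matrix is the Gram matrix of $n$ samples from $\mathcal N(0,I_{q+1}-(1-\theta)vv^{\sf T})$, with $v$ uniform on the sphere. For $\theta\in(0,1]$, let $\ell_\theta$ be the likelihood ratio of these samples with respect to standard Gaussian ones, averaged over $v$. A Gaussian integral gives
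$$\mathbb E\ell_\theta\ell_{\theta'}=\mathbb E\big(1-(1-\theta)(1-\theta')\langle v,v'\rangle^2\big)^{-n/2}=\sum_{j\ge0}\frac{(1/2)_j}{j!}\,r_j(1-\theta)^j(1-\theta')^j,$$
where $(x)_j$ is the rising factorial and $r_j=(n/2)_j/((q+1)/2)_j$. To handle the atom at $\theta=0$, shift both priors by a small positive amount and let it tend to zero. The bounds below do not depend on the shift, and total variation is weakly lower semicontinuous.

Moment matching and Taylor's formula give $|\int(1-\theta)^jd(\mu_1-\mu_0)|\le2a^K\binom jK$. Also $\binom{K+i}K^2\le4^K(2K+1)_i/i!$. Put $x=n/2+K$ and $y=(q+1)/2+K$. By Cauchy–Schwarz and Gauss's formula for ${}_2F_1$ at 1,
$$\vartheta^2\le(2a)^{2K}r_K\sum_{i\ge0}\frac{(2K+1)_i(x)_i}{i!\,(y)_i}=(2a)^{2K}r_K\prod_{l=1}^{2K+1}\frac{y-l}{y-x-l}.$$
For large $m$ we have $y\le p$, $y-x\ge m/4$ and $2K+1\le m/8$. So the series converges, and each factor is at most $8p/m$. Hence
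$$d\vartheta\le2p\,e^{-K}\sqrt{r_K},\qquad r_K\le\Big(1+\frac m{2(n+2K)}\Big)^{-K}.$$
If $2K\le n$, then
$$e^{-K}\sqrt{r_K}\le e^{-K(1+\log(1+m/n))/8}\le m^{-2/\chi}.$$
If $2K>n$, then $m/(8K)\ge\sqrt m$ for large $m$, so $\sqrt{r_K}\le m^{-K/4}\le m^{-2/\chi}$. In both cases $d\vartheta\le2/p\le1/4$.

*Separation.* The prior means of $F(f)$ differ by $dg$, and the prior variances are at most $df(a)^2$. By (9), $g\gtrsim f(a)/K^2$. For large $m$, Chebyshev's inequality places $F(f)$ within $dg/4$ of its mean with probability at least $7/8$ under each prior.

Thresholding an estimator halfway between the means gives a test, whose two error probabilities sum to at least $3/4$. Under one of the priors, the estimator therefore errs by at least $dg/4$ with probability at least $1/4$. Finally $a/K^2\gtrsim\varepsilon$, so $dg\gtrsim mf(\varepsilon)$. ∎

**Corollary 1 (Minimax estimation of $D_W$).** *For Gaussian data and all $p,n_1,n_2\ge1$, with absolute constants,*
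$$\inf_{\hat D}\ \sup_{0\preceq C_1,C_2\preceq I}\mathbb E|\hat D-D_W|\asymp\sqrt{\frac pn}+\frac{m^{3/2}}{L\sqrt p}.$$
*The estimator $\operatorname{tr}(\hat C_1+\hat C_2)-2\hat F(\sqrt\cdot)$ attains this rate.*

**Proof.** The upper bound follows from Theorem 1 and $\operatorname{Var}\operatorname{tr}\hat C_a\le2p/n$. For the lower bound, use the hypotheses in the proof of Theorem 2, under which $D_W=\sum_i(1+\tau_i-2\sqrt{\tau_i})$. The summand has nonzero derivative on $[\frac14,\frac12]$, which gives the first term. Since $\mu_0$ and $\mu_1$ have the same mean, the prior means of $D_W$ differ by $2dg$. The prior variances are at most $4da$, and the separation argument applies unchanged. ∎

**Remark 1 (Three regimes).** For large $p$ and $n$, Corollary 1 has the following consequences for the normalized distance $D_W/p$.

- The parametric error $(np)^{-1/2}$ is attainable if and only if $m=O(n^{1/3}\log^{2/3}n)$.
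- If $p/n\to c$, the minimax error has order $1/p$ for $0<c<1$ and order $1/\log p$ for $1<c<\infty$. The difficulty at $c>1$ reported in [1] thus affects every estimator.
- Uniformly consistent estimation is possible if and only if $n\ge p^{1-o(1)}$.

## IV. Applications

### A. The closed-form estimator under arbitrary conditioning

Suppose $p\le8n/9$, and write $k=\hat N(x)$. By concavity, $-x\hat N'(x)\le k(p-k)/p$. Hence
$$\frac{d}{d\log x}\log\frac x{w(\hat N(x))}\ge1-\frac{2k(p-k)}{p(n-k)}\ge0,$$
where the last inequality holds because $9p^2\le8pn$. The analytic map $x\mapsto s=x/w(\hat N(x))$ is therefore an increasing bijection of $(0,\infty)$, and $\tilde N(s)=\hat N(x)$. By Fubini's theorem,
$$\hat F(\sqrt\cdot)=\frac1\pi\int_0^\infty\Big(\int_0^{\hat N(x)}\frac{dk}{\sqrt{w(k)}}\Big)\frac{dx}{\sqrt x}.$$

Let $n_1=n_2$. Let $\lambda$ be the vector of eigenvalues of $\hat C_1\hat C_2$, and let $\xi_i$ be the eigenvalues of $\operatorname{diag}(\lambda)-\sqrt\lambda\sqrt\lambda^{\sf T}/n$. By the matrix determinant lemma, the inner integral equals
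$$-n\log(1-\hat N(x)/n)=n\sum_i\log\frac{x+\lambda_i}{x+\xi_i}.$$
Integrating gives $\hat F(\sqrt\cdot)=2n\sum_i(\sqrt{\lambda_i}-\sqrt{\xi_i})$, which is $p$ times the estimator of [1, Theorem 2]. By Theorem 1, this closed form has mean absolute error $\lesssim n^{-1/2}\sum_i\sqrt{\tau_i/i}$ for every pair of covariance matrices, under four moments.

### B. Strong consistency at every ratio

**Corollary 2.** *In the model of Section II, without Assumption 1, let $p\to\infty$ with $p/n_a\to c_a\in(0,\infty)$ and $\tau_1\le b$ for a known constant $b$. Construct $\check\tau$ with $k_0=n/2$. Then, almost surely, for every continuous $f$ on $[0,b]$,*
$$\frac1p\sum_if(\check\tau_i)-\frac1p\sum_if(\tau_i)\to0 .$$

**Proof.** With this cutoff, Steps 3 and 4 hold with $\eta=\frac12$. By (7) and the Borel–Cantelli lemma, $\Delta/\sqrt n\to0$ almost surely. For $s\ge2bp/n$, neither $N_{\check\tau}(s)$ nor $N(s)$ exceeds $k_0$, so
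$$|N_{\check\tau}(s)-N(s)|\le4\sqrt n\,\Delta=o(p).$$
The claim thus holds for constants and for $t/(t+s)$ with $s$ large. These functions span a dense subspace of $C[0,b]$: expanding in $1/s$ shows that a measure annihilating them has all moments zero. ∎

## V. Concluding Remarks

The two questions of [1] have different answers. Ill-conditioning does not change the order of the minimax error when $p\le n$. Undersampling does not change it until $p-n$ reaches the order $n^{1/3}\log^{2/3}n$, and the rate becomes logarithmic once $p/n$ stays above one.

Some points remain open. In the window $|p-n|=o(n)$, the sharp upper bound is proved only for Gaussian data, because Lemma 2(b) uses integration by parts. For $p>n$ and in Corollary 2, the estimator uses a known bound $b$, and we have not studied the cost of computing $\check\tau$. The exact constant in the $1/\log p$ regime is also not determined here.
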